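\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\eL}{\varepsilon\mathcal{L}}
\newcommand{\rpar}{\rho^{\rightarrow}}
\newcommand{\ranti}{\rho^{\leftarrow}}
\newcommand{\free}{{\ast}}

\title{A Dichotomy for Learning Erasing Pattern Languages\\
under Letterwise Similarity and Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a relational pattern, the words substituted for certain variables must stand
in a prescribed relation. We study erasing patterns over a finite alphabet
$\Sigma$ in which such words are compared letter by letter, using a relation
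$\rho$ on $\Sigma$. Here $\rho$ is either a \emph{similarity} (reflexive) or a
\emph{complementarity} (symmetric, irreflexive, and providing every letter with a
partner). The two words are read in the same direction or, for patterns with
bipartite constraints, in opposite directions. Equality, reversal, equal length,
and Watson--Crick complementarity are special cases. We determine exactly when
the resulting class of languages has positive characteristic sets. For a
similarity, this is the case iff $\rho$ is an equivalence relation with at least
three classes of size at least three, or $\rho=\Sigma\times\Sigma$ and
$|\Sigma|\ne2$. For a complementarity, it is the case iff $\rho$ is a disjoint
union of complete bipartite graphs, at least two of which contain $K_{3,3}$. In
these cases, the sets are computable and of polynomial size, and the class is
learnable in the limit from positive data. For every other similarity or
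complementarity, the class is not learnable.
\end{abstract}

\section{Introduction}

When patterns are used to describe biological sequences, two related segments
are rarely expected to be identical. Amino acids are often compared only with
respect to a property such as hydropathy~\cite{Arikawa93}, and a segment of DNA
pairs with its reverse complement. Relational patterns, introduced by Geilke and
Zilles~\cite{GeilkeZ11}, extend the pattern languages of
Angluin~\cite{Angluin80patterns} and Shinohara~\cite{Shinohara82} so that
dependencies of this kind can be expressed.

For instance, consider the pattern $x_1\,ab\,x_2\,x_3$ with the constraint that
$x_1$ and $x_3$ be related. Given a relation $r$ on words, its \emph{erasing}
language consists of all words $w_1\,ab\,w_2\,w_3$ with $(w_1,w_3)\in r$, where
the $w_i$ may be empty. A basic question is for which $r$ the languages of this
form can be learned from positive examples. Mousawi and
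Zilles~\cite{MousawiZ25} approached it by means of \emph{positive characteristic
sets}. These are finite subsets of the languages, chosen so that two different
languages never contain each other's set.

So far, the question has been studied one relation at a time. Under
\emph{equality}, Reidenbach proved non-learnability for alphabets of size two,
three, and four, and left larger alphabets
open~\cite{Reidenbach06,Reidenbach08}. He obtained a positive result for three
or more letters by excluding all terminal symbols from the
patterns~\cite{Reidenbach08}. Under \emph{reversal}, there are no positive
characteristic sets over two letters~\cite{MousawiZ25}. Under \emph{equal
length}, they exist over three or more letters~\cite{MousawiZ25}, by an argument
going back to Holte et al.~\cite{HolteMZ22}, but not over two
letters~\cite{MousawiZ26}. Decision problems for several further relations are
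treated by Jansen et al.~\cite{Jansen25}. Mousawi and Zilles
close~\cite{MousawiZ25} by asking for a better understanding of how the choice
of relation affects learnability.

We give a complete answer for a family that contains all three of these
relations. Each of them compares two words position by position, using a
relation $\rho$ on the finite alphabet $\Sigma$, possibly after reversing one of
the words. (In the latter case we follow~\cite{MousawiZ25} in excluding odd
cycles of constraints.) We let $\rho$ be any \emph{similarity}, i.e., any
reflexive relation, or any \emph{complementarity}, i.e., any symmetric
irreflexive relation in which each letter has a partner. The classification is
stated in Theorem~\ref{thm:main}. It consists of the following contributions.

(a) Positive characteristic sets can exist only if $\rho$ is
\emph{difunctional}, meaning that two letters with a common partner have the
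same partners (Theorem~\ref{thm:nondif}). A difunctional similarity or
complementarity divides $\Sigma$ into classes, each paired with one partner
class. We call a class \emph{large} if it and its partner both have at least
three letters.

(b) If there are at least three large classes, then computable positive
characteristic sets of polynomial size exist (Theorem~\ref{thm:positive}). No
restriction is placed on the terminal symbols or on the number and size of the
groups of related variables. To our knowledge, this is the first such result
over a finite alphabet for a relation that constrains the content of the
substituted words, and not only their length.

(c) If there are at least two classes, but at most two large ones, then some
language has no telltale, so that learning from positive data is impossible
(Theorem~\ref{thm:negative}). The number of classes that are not large is
arbitrary. The special case in which all classes are singletons extends the
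published results on equality and reversal to all finite alphabets with at least
two letters. The only case not covered by (a)--(c) is that of a single class.
This is the equal-length relation, which is settled
in~\cite{MousawiZ25,MousawiZ26}.

(d) With at least two large classes, the equivalence of two patterns is
decidable (Corollary~\ref{cor:equiv}). With exactly two, one therefore obtains
classes that have decidable equivalence but are not learnable.

The number three enters the criterion twice, for different reasons. In a class
with three letters, one can avoid both terminal symbols that enclose a variable;
this is the observation behind the equal-length results
of~\cite{HolteMZ22,MousawiZ25}. With three classes, one can encode a pattern
using two of them and single out a variable using the third; this is
Reidenbach's idea for terminal-free patterns~\cite{Reidenbach08}. The main work
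is to show that classes that are not large, however many there are, cannot make
up for a missing large one. We construct a pattern in which an occurrence of any
such class allows a terminal symbol to be matched elsewhere, and in which each
of these events is passed along a chain of variables until it removes the one
variable that a learner would need to see.

\section{Notation and Preliminary Results}

Throughout, $\Sigma$ is a finite non-empty alphabet and $X$ is a countably
infinite set of variables. We write $\varepsilon$ for the empty string, $|w|$
for the length of a string $w$, $w[i]$ for its $i$th symbol, and $w^{rev}$ for
its reverse.

\subsection{Positive Characteristic Sets}

As all examples are positive, we omit their labels.

\begin{definition}[\cite{MousawiZ25,Angluin80telltales}]
Let $\mathcal{L}=(L_i)_{i\in\mathbb{N}}$ be a family of languages. Finite sets
$\mathcal{C}_i\subseteq L_i$ form a family of positive characteristic sets for
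$\mathcal{L}$ if $\mathcal{C}_i\subseteq L_j$ and $\mathcal{C}_j\subseteq L_i$
together imply $L_i=L_j$. A finite set $T\subseteq L_i$ is a telltale for $L_i$
if there is no $j$ with $T\subseteq L_j\subsetneq L_i$.
\end{definition}

A family is \emph{learnable} if some algorithm, given any enumeration of any of
its members, converges to an index of that member~\cite{Gold67}. We use two
known facts.

\begin{proposition}\label{prop:known}
Let $\mathcal{L}$ be a family with uniformly decidable membership.
\begin{enumerate}
\item In a family of positive characteristic sets for $\mathcal{L}$, every set
is a telltale for its language~\cite[proof of Proposition~1]{MousawiZ25}.
\item $\mathcal{L}$ is learnable iff there is an algorithm that, given $i$,
enumerates a telltale for $L_i$~\cite{Angluin80telltales}.
\end{enumerate}
\end{proposition}

\subsection{Relational Pattern Languages}

A \emph{relational pattern} is a pair $(p,R)$. Here $p$ is a non-empty string
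over $\Sigma\cup X$ in which no variable is repeated, and $R$ is a binary
relation on the set $\Var(p)$ of its variables. The \emph{groups} of $(p,R)$ are
the connected components of the undirected graph underlying $R$. The pattern is
\emph{reversal-friendly} if this graph is bipartite (in particular, without
loops).

Let $r$ be a binary relation on $\Sigma^*$. The language $\varepsilon L_r(p,R)$
consists of all words obtained from $p$ by replacing each variable $x$ with a
word $w_x\in\Sigma^*$, subject to $(w_x,w_y)\in r$ for all $(x,y)\in R$.

\subsection{Letterwise Relations}

For $\rho\subseteq\Sigma\times\Sigma$, define
\begin{align*}
\rpar&=\{(u,v)\mid |u|=|v|\text{ and }(u[i],v[i])\in\rho\text{ for all }i\}\,,\\
\ranti&=\{(u,v)\mid (u,v^{rev})\in\rpar\}\,.
\end{align*}
The family $\eL_r$ consists of the languages $\varepsilon L_r(p,R)$ of all
relational patterns if $r=\rpar$, and of all reversal-friendly relational
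patterns if $r=\ranti$. Its membership problem is uniformly decidable. If $\rho$
is the identity, then $\rpar$ is equality and $\ranti$ is reversal. If
$\rho=\Sigma\times\Sigma$, then both are the equal-length relation.

\begin{definition}
Let $\rho(a)=\{b\mid(a,b)\in\rho\}$. The relation $\rho$ is
\begin{enumerate}
\item a similarity, if it is reflexive;
\item a complementarity, if it is symmetric and irreflexive and
$\rho(a)\neq\emptyset$ for all $a\in\Sigma$;
\item difunctional~\cite{Riguet48}, if any two sets $\rho(a)$, $\rho(a')$ are
equal or disjoint.
\end{enumerate}
\end{definition}

Letters $a,a'$ with $\rho(a)=\rho(a')$ are said to be in the same \emph{class}.
Let $\Gamma$ be the set of classes, and let $\pi:\Sigma^*\to\Gamma^*$ be the
morphism that maps each letter to its class.

\begin{lemma}\label{lem:classes}
Let $\rho$ be a difunctional similarity or complementarity. Then there is an
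involution $\gamma\mapsto\bar\gamma$ on $\Gamma$ such that $(a,b)\in\rho$ iff
$\pi(b)=\overline{\pi(a)}$. It is the identity if $\rho$ is a similarity, and it
has no fixed point if $\rho$ is a complementarity.
\end{lemma}

\begin{proof}
If $\rho$ is reflexive and $(a,b)\in\rho$, then $b\in\rho(a)\cap\rho(b)$, and
hence $a\in\rho(a)=\rho(b)$. So $\rho$ is symmetric in both cases. Let
$b\in\rho(a)$. By symmetry and difunctionality, $b'\in\rho(a)$ holds iff
$a\in\rho(b')$, which holds iff $\rho(b')=\rho(b)$. Thus $\rho(a)$ is a class,
and we put $\overline{\pi(a)}=\rho(a)$. This is an involution since $\rho$ is
symmetric. The class of $a$ is fixed iff $(a,a)\in\rho$.
\end{proof}

Thus the difunctional similarities are the equivalence relations, and the
difunctional complementarities are the disjoint unions of complete bipartite
graphs. We call the sets $\{\gamma,\bar\gamma\}$ \emph{components}. A class
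$\gamma$ is \emph{large} if both $\gamma$ and $\bar\gamma$ contain at least three
letters. Our main result reads as follows.

\begin{theorem}\label{thm:main}
Let $\rho$ be a similarity or a complementarity on $\Sigma$, and let
$r\in\{\rpar,\ranti\}$. Then the following statements are equivalent.
\begin{enumerate}
\item $\eL_r$ has a family of positive characteristic sets.
\item $\eL_r$ is learnable.
\item $\eL_r$ has a family of positive characteristic sets in which the set for
$(p,R)$ is computable from $(p,R)$ and consists of at most $|p|+1$ words, each of
length $O(|p|^4)$.
\item Either $\rho$ is difunctional and has at least three large classes, or
$\rho=\Sigma\times\Sigma$ and $|\Sigma|\neq2$.
\end{enumerate}
\end{theorem}

The large classes of a complementarity come in pairs. For such relations,
Statement~4 therefore asks for two components that contain $K_{3,3}$.

\begin{example}
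Learnability is not monotone in the relation. Let $|\Sigma|=9$. Under equality,
the class is not learnable. It becomes learnable when the letters are grouped
into three triples, ceases to be so when two of the triples are merged, and is
learnable again when all three are merged. Likewise, comparing amino acids as
hydrophobic, neutral, or hydrophilic (with at least three of each kind) gives a
learnable class, whereas no division into exactly two kinds does.
Watson--Crick pairing on four bases is difunctional but has no large class. With
the wobble pair $\mathsf{G}$--$\mathsf{U}$ added, it is not even difunctional.
Neither relation gives a learnable class.
\end{example}

The proof of Theorem~\ref{thm:main} is assembled at the end of
Section~\ref{sec:dif}.

\section{Non-Difunctional Relations}

The first obstacle to learning needs no terminal symbols, and no assumption on
$\rho$ other than the failure of difunctionality.

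\begin{theorem}\label{thm:nondif}
Suppose $\rho\subseteq\Sigma\times\Sigma$ is not difunctional, and let
$r\in\{\rpar,\ranti\}$. Then some language in $\eL_r$ has no telltale.
\end{theorem}

\begin{proof}
There are letters $a,a',b,b'$ with $(a,b),(a',b),(a',b')\in\rho$ and
$(a,b')\notin\rho$. Let $k=|\Sigma|+1$ and
\[
p=x\,y_1\cdots y_k\,z_1\cdots z_k\,,\qquad
R=\{(x,y_i),(z_i,y_i)\mid 1\le i\le k\}\,.
\]
This pattern is reversal-friendly. Put $L=\varepsilon L_r(p,R)$.

A \emph{column} is a map $h:\Var(p)\to\Sigma$ with $(h(u),h(v))\in\rho$ for all
$(u,v)\in R$. Let $H$ be the set of columns. For $h_1\cdots h_n\in H^*$, let
$\langle h_1\cdots h_n\rangle$ be the word obtained from $p$ by substituting
$h_1(v)\cdots h_n(v)$ for each variable $v$, except that for $r=\ranti$ the words
for $y_1,\dots,y_k$ are reversed. All variables of $p$ belong to one group and
thus receive words of the same length. Hence $\langle\cdot\rangle$ is a bijection
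from $H^*$ onto $L$.

For $i\neq j$, let $H_{i,j}=\{h\in H\mid(h(z_i),h(y_j))\in\rho\}$. Every column
$h$ lies in some $H_{i,j}$, since $h(y_i)=h(y_j)$ for some $i\neq j$. On the other
hand, $H_{i,j}\neq H$. To see this, map $z_i$ to $a$, map $x$ and all other $z_l$
to $a'$, map $y_j$ to $b'$, and map all other $y_l$ to $b$. This is a column
outside $H_{i,j}$.

Now let $T\subseteq L$ be finite. Choose $h_1\cdots h_n\in H^*$, $n\geq1$, such
that the preimage of each word of $T$ is a substring of it. For each $l$, choose
$i_l\neq j_l$ with $h_l\in H_l:=H_{i_l,j_l}$. Form $p'$ by replacing each
variable $v$ of $p$ with new variables $v^{1}\cdots v^{n}$; for $r=\ranti$, the
copies of each $y_i$ are listed in the opposite order. On the variables with
superscript $l$, let $R'$ be a copy of $R\cup\{(z_{i_l},y_{j_l})\}$. Then
$(p',R')$ is reversal-friendly, and its language is
$L'=\langle H_1^*\cdots H_n^*\rangle$. Hence $T\subseteq L'\subseteq L$.

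Finally, let $u\in H^*$ list all columns. If $u^n$ is cut into $n$ pieces, some
copy of $u$ lies within a single piece, and this piece belongs to no $H_l^*$. So
$\langle u^n\rangle\in L\setminus L'$, and $T$ is not a telltale.
\end{proof}

\section{Difunctional Relations}\label{sec:dif}

In this section, $\rho$ is a difunctional similarity or complementarity, and
$r\in\{\rpar,\ranti\}$. We first introduce a notation that treats the four
resulting cases at once.

\subsection{Signed Patterns}

Extend the involution of Lemma~\ref{lem:classes} to $\Gamma^*$ by
$\overline{uv}=\bar u\,\bar v$ if $r=\rpar$, and by $\overline{uv}=\bar v\,\bar u$
if $r=\ranti$. Then
\begin{equation}\label{eq:bar}
(w,w')\in r\iff\pi(w')=\overline{\pi(w)}\,.
\end{equation}
Let $\bar X=\{\bar x\mid x\in X\}$, where $\bar{\bar x}=x$, and extend the bar to
strings over $X\cup\bar X$ by the same rule. If $\rho$ is a similarity and
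$r=\rpar$, then the bar is the identity on $\Gamma^*$; in this \emph{unsigned
case} we identify $\bar x$ with $x$. Both $x$ and $\bar x$ count as occurrences
of the variable $x$.

A \emph{signed pattern} is a string over $\Sigma\cup X\cup\bar X$, in which
variables may be repeated. It has a unique decomposition
\[
\alpha=\alpha_0\,\sigma_1\,\alpha_1\cdots\sigma_m\,\alpha_m\,,\qquad
\sigma_j\in\Sigma,\quad\alpha_j\in(X\cup\bar X)^*\,.
\]
We call $\sigma_1\cdots\sigma_m$ its \emph{terminal word} and the $\alpha_j$ its
\emph{gaps}. An \emph{assignment} is a map $\theta:X\to\Gamma^*$, extended by
$\theta(\bar x)=\overline{\theta(x)}$ and by concatenation. It \emph{generates}
from $\alpha$ all words
\begin{equation}\label{eq:split}
w=w_0\,\sigma_1\,w_1\cdots\sigma_m\,w_m\quad\text{with }\pi(w_j)=\theta(\alpha_j)
\text{ for all }j\,.
\end{equation}
The set of words generated by some assignment is denoted by $L(\alpha)$.

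Every $(p,R)$ admitted in $\eL_r$ can be converted effectively into a signed
pattern $\alpha$ with the same language and $|\alpha|\le|p|$. In the unsigned
case, give all variables of a group the same name $x$. In the other cases, write
$x$ for one side of a bipartite group and $\bar x$ for the other. This is correct
by~\eqref{eq:bar}. A non-bipartite group remains possible only if $\rho$ is a
complementarity and $r=\rpar$. Such a group admits only empty words and is
deleted. Conversely, if $\alpha\neq\varepsilon$ and every repeated variable $x$
occurs in $\alpha$ both as $x$ and as $\bar x$, then $L(\alpha)\in\eL_r$: relate
each occurrence of $x$ to each occurrence of $\bar x$. We call such $\alpha$
\emph{admissible}.

A \emph{pattern morphism} is a map $\phi:X\to(X\cup\bar X)^*$, extended by
$\phi(\bar x)=\overline{\phi(x)}$, by $\phi(\sigma)=\sigma$ for
$\sigma\in\Sigma$, and by concatenation. It preserves the terminal word and acts
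on each gap separately. If $\theta$ is an assignment, then so is
$\theta\circ\phi$, and therefore
\begin{equation}\label{eq:morph}
L(\phi(\alpha))\subseteq L(\alpha)\,.
\end{equation}

Two lemmas will be used for both the positive and the negative result. The first
locates terminal symbols, as in~\cite{HolteMZ22,MousawiZ25}. Call the word
in~\eqref{eq:split} a \emph{rigid instance} of $(\alpha,\theta)$ if no $w_j$
contains $\sigma_j$ or $\sigma_{j+1}$, as far as these exist. A rigid instance
exists, and can be computed, if all classes in the words $\theta(\alpha_j)$ are
large, or if none of these classes contains a terminal symbol of $\alpha$.

\begin{lemma}\label{lem:rigid}
Let $w$ be a rigid instance of $(\alpha,\theta)$, and let $\beta$ have the same
terminal word as $\alpha$. If $\tau$ generates $w$ from $\beta$, then
$\tau(\beta_j)=\theta(\alpha_j)$ for all $j$.
\end{lemma}

\begin{proof}
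Let $n_j$ be the position of $\sigma_j$ in~\eqref{eq:split}, and let $n'_j$ be its
position in a decomposition of $w$ belonging to $\tau$. Put $n_0=n'_0=0$. If
$n'_j\ge n_j$, then $n'_{j+1}\geq n_{j+1}$, because $w_j$ does not contain
$\sigma_{j+1}$. So $n'_j\geq n_j$ for all $j$. The same argument from the right
gives $n'_j\le n_j$.
\end{proof}

The second lemma extracts a pattern morphism from a single word. The method is
due to Jiang et al.~\cite{JSSY95}; see also~\cite{OhlebuschU97} for patterns with
terminal symbols and~\cite[Lemma~1]{MousawiZ25} for reversal. Fix two distinct
classes $A,B$ such that $\{A,B\}$ is closed under the bar. For $t\ge1$, define the
\emph{marker}
\[
\mu_t=A\,B^{3t}\,A\,B^{3t+1}\,A\in\Gamma^*\,.
\]
Except in the unsigned case, $\bar\mu_t\neq\mu_t$. Consider any concatenation of
markers, barred markers, and classes outside $\{A,B\}$. Its maximal runs of $A$
or $B$ of length at least three are exactly the inner runs of the markers, and
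inner runs of different markers are at least two symbols apart. Hence $\mu_t$ and
$\bar\mu_t$ occur in it only where they were put. By an \emph{occurrence} of a
marker we mean an occurrence of $\mu_t$ or of $\bar\mu_t$.

An assignment $\theta$ is \emph{$N$-generic} for $\alpha$ if
$\theta(x)=u_x\,s_x\,v_x$ for each $x\in\Var(\alpha)$, where $u_x$ and $v_x$ are
concatenations of $N$ markers each, no marker is used twice altogether, and
$s_x\in(\Gamma\setminus\{A,B\})^*$.

\begin{lemma}\label{lem:markers}
Let $\theta$ be $N$-generic for $\alpha$, where $N\ge1$. Suppose $\beta$ has the
same terminal word as $\alpha$, $|\beta|\le N$, and
$\tau(\beta_j)=\theta(\alpha_j)$ for all $j$. Call a marker \emph{intact} if each
of its occurrences in the words $\tau(\beta_j)$ lies within the image of a single
symbol of $\beta$.
\begin{enumerate}
\item Each $u_x$ and each $v_x$ contains an intact marker.
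\item For each $x\in\Var(\alpha)$, choose an intact marker $\nu_x$ among those
forming $u_x$ and $v_x$. For $y\in\Var(\beta)$, define $\phi(y)$ by scanning
$\tau(y)$ from left to right, writing $x$ for each $\nu_x$ and $\bar x$ for each
$\bar\nu_x$. Then $\phi(\beta)=\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are fewer than $N$ boundaries between consecutive symbols of $\beta$, and
each of them cuts at most one occurrence of a marker. This proves Statement~1.
Scanning commutes with the bar, so scanning $\tau(\bar y)$ gives $\phi(\bar y)$.
As the chosen markers are intact, $\phi(\beta_j)$ is the result of scanning
$\tau(\beta_j)=\theta(\alpha_j)$, which is $\alpha_j$.
\end{proof}

\begin{corollary}\label{cor:equiv}
Suppose there are at least two large classes. Then $L(\alpha)=L(\beta)$ iff there
are pattern morphisms $\phi,\psi$ with $\phi(\alpha)=\beta$ and
$\psi(\beta)=\alpha$. In particular, equivalence is decidable for $\eL_r$.
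\end{corollary}

\begin{proof}
The condition is sufficient by~\eqref{eq:morph}. Suppose $L(\alpha)=L(\beta)$.
The terminal word of a pattern is the unique shortest word of its language, so
the terminal words agree. Choose $A$ and $B$ large, and let $\theta$ be
$(|\beta|+1)$-generic for $\alpha$ with all $s_x$ empty. A rigid instance of
$(\alpha,\theta)$ lies in $L(\beta)$, so Lemmas~\ref{lem:rigid}
and~\ref{lem:markers} yield $\psi$. By symmetry, we obtain $\phi$. Only finitely
many candidates for $\phi$ and $\psi$ need to be tested.
\end{proof}

\subsection{At Least Three Large Classes}

\begin{theorem}\label{thm:positive}
If there are at least three large classes, then Statement~3 of
Theorem~\ref{thm:main} holds.
\end{theorem}

We can choose large classes $A,B,C$ such that $A\neq B$, the set $\{A,B\}$ is
closed under the bar, and $C\notin\{A,B\}$. Then also $\bar C\notin\{A,B\}$. In
analogy with~\cite{ReidenbachS09}, call $\alpha$ \emph{primitive} if every pattern
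morphism $\chi$ with $\chi(\alpha)=\alpha$ is the identity on $\Var(\alpha)$.

\begin{lemma}\label{lem:primitive}
From any signed pattern one can compute a primitive one that has the same
language and is not longer.
\end{lemma}

\begin{proof}
Search for $\chi$ with $\chi(\alpha)=\alpha$ that is not the identity on
$\Var(\alpha)$. Such $\chi$ erases some variable $x$; otherwise all images would
have length one, and $\chi$ would be the identity. Let $\alpha'$ result from
deleting $x$ from $\alpha$. Then $\alpha'$ is a morphic image of $\alpha$, and
$\chi(\alpha')=\alpha$. By~\eqref{eq:morph}, $L(\alpha')=L(\alpha)$. Repeat until
no such $\chi$ exists.
\end{proof}

Let $\alpha$ be primitive and $x\in\Var(\alpha)$. Let $\theta_{\alpha,x}$ be an
$|\alpha|$-generic assignment for $\alpha$ that uses the first
$2\,|\alpha|\,|\Var(\alpha)|$ markers, with $s_x=C$ and $s_{x'}=\varepsilon$ for
all $x'\neq x$. The next lemma says that the class $C$ cannot be attributed to
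any variable other than $x$. It corresponds to the weak form of unambiguity that
Reidenbach~\cite{Reidenbach08} established for terminal-free patterns.

\begin{lemma}\label{lem:isolate}
Let $\alpha$ be primitive, and suppose
$\eta(\alpha_j)=\theta_{\alpha,x}(\alpha_j)$ for all $j$. Then $\eta(x)$ contains
exactly one symbol from $\{C,\bar C\}$, and $\eta(x')$ contains none for
$x'\in\Var(\alpha)\setminus\{x\}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:markers} with $\beta=\alpha$ and $\tau=\eta$. Let $\nu$ be an
intact marker in $u_x$, and $\nu'$ an intact marker in $v_x$. With $\nu_x=\nu$,
the lemma gives a pattern morphism that fixes $\alpha$ and thus is the identity.
So $\eta(x)$ contains exactly one occurrence of $\nu$, and the images of the other
variables contain none. The same holds for $\nu'$.

Number all occurrences from left to right across the gaps. Under both $\eta$ and
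$\theta_{\alpha,x}$, the image of the $i$th occurrence of $x$ contains the $i$th
occurrence of $\nu$ and the $i$th occurrence of $\nu'$. By the definition of
$\theta_{\alpha,x}$, a symbol from $\{C,\bar C\}$ lies between these two. Hence
$\eta(x)$ contains such a symbol. The total number of such symbols in the words
$\theta_{\alpha,x}(\alpha_j)$ equals the number of occurrences of $x$ in $\alpha$,
so there are no others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Given $(p,R)$, compute a primitive signed pattern $\alpha$ with the same language
and $|\alpha|\le|p|$. Let $\mathcal{C}(\alpha)$ consist of the terminal word of
$\alpha$ and, for each $x\in\Var(\alpha)$, one rigid instance $w_{\alpha,x}$ of
$(\alpha,\theta_{\alpha,x})$. These instances exist since $A,B,C,\bar C$ are
large. Each of them consists of $O(|p|^2)$ markers of length $O(|p|^2)$ and of
$O(|p|)$ further letters. So $\mathcal{C}(\alpha)\subseteq L(\alpha)$ obeys the
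stated bounds.

Let $\alpha,\beta$ be primitive with $\mathcal{C}(\alpha)\subseteq L(\beta)$ and
$\mathcal{C}(\beta)\subseteq L(\alpha)$. We may assume $|\alpha|\le|\beta|$. Each
of the two terminal words is a subsequence of the other, so they are equal. If
$\beta$ has no variables, this gives $\alpha=\beta$. Otherwise, pick
$y\in\Var(\beta)$. We have $w_{\beta,y}\in L(\alpha)$, and $\theta_{\beta,y}$ is
$|\beta|$-generic. So Lemmas~\ref{lem:rigid} and~\ref{lem:markers}, with the roles
of $\alpha$ and $\beta$ exchanged, yield a pattern morphism $\phi$ with
$\phi(\alpha)=\beta$.

Now let $x\in\Var(\alpha)$, and let $\tau$ generate $w_{\alpha,x}$ from $\beta$. By
Lemma~\ref{lem:rigid}, the assignment $\eta=\tau\circ\phi$ satisfies
$\eta(\alpha_j)=\tau(\beta_j)=\theta_{\alpha,x}(\alpha_j)$ for all $j$. By
Lemma~\ref{lem:isolate}, some variable $y_x$ in $\phi(x)$ has a symbol from
$\{C,\bar C\}$ in $\tau(y_x)$. By the same lemma, $y_x$ occurs exactly once in
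$\phi(x)$, and does not occur in $\phi(x')$ for any other $x'\in\Var(\alpha)$. In
particular, the variables $y_x$ are pairwise distinct.

Define $\psi(y_x)=x$ if $\phi(x)$ contains the symbol $y_x$, and
$\psi(y_x)=\bar x$ otherwise. Let $\psi$ erase all other variables. Then
$\psi(\phi(x))=x$ for all $x\in\Var(\alpha)$, so that $\psi(\beta)=\alpha$.
By~\eqref{eq:morph}, $L(\alpha)=L(\beta)$.
\end{proof}

\subsection{At Most Two Large Classes}

\begin{theorem}\label{thm:negative}
If there are at least two classes, and at most two of them are large, then some
language in $\eL_r$ has no telltale.
\end{theorem}

Choose distinct classes $A,B$ such that $\{A,B\}$ is closed under the bar and
contains all large classes. For a similarity, any two classes including the large
ones will do. For a complementarity, take the component of the large classes, or
any component if there are none. Let $D_1,\dots,D_k$ be the remaining classes.

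If $k=0$, we use $\alpha=x\bar x\,y\bar y\,z\bar z$. This is Reidenbach's
pattern~\cite{Reidenbach06}, in the form used for reversal in~\cite{MousawiZ25}.
Its ambiguity disappears when further classes can be substituted for $x,y,z$, and
we restore it by adding terminal symbols. Reidenbach~\cite{Reidenbach08} already
exploited movable terminal symbols for equality over three and four letters. Our
construction has to handle any number of classes, including classes with two
letters.

Suppose $k\geq1$, and put $Z=xyz$. As $D_i$ is not large, $D_i$ or $\bar D_i$ has
at most two letters. If $|D_i|\le2$, let $Z_i=Z$ and $\{c_i,d_i\}=D_i$. Otherwise,
let $Z_i=\bar Z$ and $\{c_i,d_i\}=\bar D_i$. (Here $c_i=d_i$ is possible.) In both
cases,
\begin{equation}\label{eq:trap}
\text{if $\theta(Z)$ contains $D_i$, then $\theta(Z_i)$ contains the class
$\{c_i,d_i\}$.}
\end{equation}
Let $e_i$, $f_j$, $g_j$ be further variables. Each symbol $\free$ below stands for
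a new variable that occurs nowhere else and can thus absorb any word. Define the
\emph{segments}
\begin{align*}
P_i&=\free\;c_i\;g_{2i-1}\,e_i\,Z_i\,g_{2i}\;d_i\;\free &&(1\le i\le k)\,,\\
Q_i&=\free\;\overline{e_iZ_i}\;\free &&(1\le i\le k)\,,\\
F_0&=f_0\,,\\
F_j&=\free\;\bar f_{j-1}\,f_j\,\bar g_j\;\free &&(1\le j\le 2k)\,,\\
M&=\free\;\bar f_{2k}\;x\bar x\,y\bar y\,z\bar z\,.
\end{align*}
With $\#=c_1$ as a separator, let
\[
\alpha=P_1\,\#\,Q_1\,\#\cdots\#\,P_k\,\#\,Q_k\,\#\,F_0\,\#\,F_1\,\#\cdots\#\,
F_{2k}\,\#\,M\,.
\]
For every $k\geq0$, the pattern $\alpha$ is admissible, and none of its terminal
symbols lies in $A\cup B$.

\begin{example}
Let $r=\rpar$ for the equivalence relation with classes $A=\{a\}$, $B=\{b\}$, and
$D_1=\{c,d\}$. Then $P_1=\free\,c\,g_1\,e_1\,xyz\,g_2\,d\,\free$. If $\theta(z)$
contains $D_1$, then the copy of $z$ in $P_1$ shows the letter $c$ or the letter
$d$. Accordingly, the terminal $c$ can move to the right across $g_1$, or the
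terminal $d$ can move to the left across $g_2$. Either way, one of the $g_j$ can
be erased. The segments $F_j$ pass this on to $f_2$, and then the first variable
of $M$ can absorb all of $M$. If $D_1$ had a third letter, the copy of $z$ could
show that letter instead, and this letter would let neither terminal move.
\end{example}

We say that an assignment $\theta$ \emph{isolates} $z$ if there is a component $K$
such that exactly one symbol of $\theta(z)$ and no symbol of $\theta(xy)$ belongs
to $K$. The next two lemmas show that no single word forces $z$ to be isolated,
although $z$ cannot be removed from $\alpha$ by a pattern morphism.

\begin{lemma}\label{lem:reparse}
Every $w\in L(\alpha)$ is generated by an assignment that does not isolate $z$.
\end{lemma}

\begin{proof}
Let $\theta$ generate $w$, and fix a corresponding decomposition~\eqref{eq:split}.
Suppose $\theta$ isolates $z$. We construct an assignment $\theta'$ with
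$\theta'(z)=\varepsilon$ that also generates $w$. The separators keep their
positions, and variables that are not mentioned keep their values.

\medskip
\noindent\emph{Case 1.} $\theta(Z)\in\{A,B\}^*$.

Let $K$ be the component that isolates $z$. If $K=\{A,B\}$, then
$\theta(xy)=\varepsilon$. Otherwise, both $A$ and $B$ are fixed by the bar, and
$\theta(xy)$ is a power of one of them. In either case,
$\theta(x\bar x\,y\bar y)=\theta(xy)\,\overline{\theta(xy)}$. Put
\[
\theta'(x)=\theta(xy)\,,\qquad\theta'(y)=\theta(z)\,,\qquad
\theta'(z)=\varepsilon\,.
\]
This changes neither the image of $Z$ nor that of $x\bar x\,y\bar y\,z\bar z$. So
every gap keeps its image.

\medskip
\noindent\emph{Case 2.} $\theta(Z)$ contains some class $D_i$.

We erase $x$, $y$, and $z$. For $l\neq i$, put $\theta'(e_l)=\theta(e_lZ_l)$. Then
the gaps in $P_l$ and $Q_l$ keep their images.

By~\eqref{eq:trap}, we can write $\theta(Z_i)=u\,\gamma\,v$ with
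$\gamma=\{c_i,d_i\}$. Consider the letter of $w$ that corresponds to this symbol
$\gamma$ in the segment $P_i$.
\begin{itemize}
\item If it is $c_i$, match the terminal $c_i$ of $P_i$ with it. Put $j=2i-1$,
$\theta'(g_j)=\varepsilon$, and $\theta'(e_i)=v$. The first $\free$ of $P_i$
absorbs the part of the segment to the left of this letter.
\item Otherwise it is $d_i$, and we match the terminal $d_i$ of $P_i$ with it. Put
$j=2i$, $\theta'(g_j)=\varepsilon$, and $\theta'(e_i)=\theta(e_i)\,u$. The last
$\free$ of $P_i$ absorbs the part of the segment to the right of this letter.
\end{itemize}
Either way, $P_i$ generates the same part of $w$ as before. Moreover,
$\theta'(e_iZ_i)=\theta'(e_i)$ is a substring of $\theta(e_iZ_i)$. So the two
variables $\free$ in $Q_i$ can be adjusted to keep the image of $Q_i$.

Finally, erase $f_j,f_{j+1},\dots,f_{2k}$. The segments $F_l$ with $l<j$ are not
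affected. In $F_j$, the last $\free$ absorbs $\theta(f_j\,\bar g_j)$. In $F_l$ with
$l>j$, the first $\free$ absorbs $\theta(\bar f_{l-1}\,f_l)$. In $M$, the variable
$\free$ absorbs the whole segment. Thus $\theta'$ generates $w$.
\end{proof}

\begin{lemma}\label{lem:fix}
Every pattern morphism $\chi$ with $\chi(\alpha)=\alpha$ fixes $x$, $y$, and $z$.
\end{lemma}

\begin{proof}
We first show that $\chi$ fixes the string $x\bar x\,y\bar y\,z\bar z$. This is
clear for $k=0$, so let $k\ge1$. The morphism $\chi$ maps every gap of $\alpha$ to
itself. Hence, if a variable occurs in two gaps, its image contains only variables
common to both. Compare the gap $G_i=g_{2i-1}\,e_i\,Z_i\,g_{2i}$ with $F_j$, $Q_i$,
and $M$, respectively. This shows that
\begin{itemize}
\item $\chi(g_j)$ contains no variable other than $g_j$;
\item $\chi(e_i)$ contains no variables other than $e_i,x,y,z$;
\item $\chi(x)$, $\chi(y)$, $\chi(z)$ contain no variables other than $x,y,z$.
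\end{itemize}
For $j\in\{2i-1,2i\}$, the single occurrence of $g_j$ in $\chi(G_i)=G_i$ must
therefore come from $\chi(g_j)$. So $\chi(g_j)=g_j$ for all $j$.

The gap $F_0$ gives $\chi(f_0)=f_0$. Suppose $\chi(f_{j-1})=f_{j-1}$, where
$1\le j\le2k$. The symbols $\bar f_{j-1}$ and $\bar g_j$ are then fixed by $\chi$,
and each occurs once in $F_j$. So $\chi(f_j)$ equals the string between them, which
is $f_j$. By induction, $\chi(f_{2k})=f_{2k}$. As $\bar f_{2k}$ occurs once in $M$,
the part of $M$ that follows it is fixed, as claimed.

In $x\bar x\,y\bar y\,z\bar z$, the two occurrences of each variable are adjacent.
If $|\chi(v)|\ge2$ for some $v\in\{x,y,z\}$, then the first symbol of $\chi(v)$ and
its bar would occur at non-adjacent positions of $\chi(v)\,\overline{\chi(v)}$. So
the three images have length at most one. Since the total length is preserved,
they have length exactly one, and $\chi$ fixes $x$, $y$, and $z$.
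\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Let $T=\{w_1,\dots,w_n\}\subseteq L(\alpha)$. By enlarging $T$, we may assume that
it contains a non-empty word. We construct an admissible pattern $\beta$ with
$T\subseteq L(\beta)\subsetneq L(\alpha)$. Giving each example its own set of
variables, as we do now, follows Reidenbach~\cite{Reidenbach06}.

By Lemma~\ref{lem:reparse}, each $w_i$ is generated by an assignment $\theta_i$ that
does not isolate $z$. Fix a class $\gamma_K$ in each component $K$, and introduce a
new variable $q_{i,K}$ for each $i$ and $K$. Let
$\lambda_i:\Gamma^*\to(X\cup\bar X)^*$ replace each $\gamma_K$ with $q_{i,K}$ and, if
$\bar\gamma_K\neq\gamma_K$, each $\bar\gamma_K$ with $\bar q_{i,K}$. Define
\[
\phi(v)=\lambda_1(\theta_1(v))\cdots\lambda_n(\theta_n(v))
\qquad\text{for }v\in\{x,y,z\}\,,
\]
and let $\phi$ fix all other variables. Put $\beta=\phi(\alpha)$. Every new variable
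in $\beta$ occurs with and without a bar in $\phi(x\bar x\,y\bar y\,z\bar z)$, so
$\beta$ is admissible. By~\eqref{eq:morph}, $L(\beta)\subseteq L(\alpha)$.

To see that $w_i\in L(\beta)$, let $\tau_i$ map each $q_{i,K}$ to $\gamma_K$, erase
all $q_{l,K}$ with $l\neq i$, and agree with $\theta_i$ elsewhere. Then
$\tau_i\circ\phi$ agrees with $\theta_i$ on $\Var(\alpha)$, so $\tau_i$ generates
$w_i$ from $\beta$.

Suppose, by way of contradiction, that $L(\beta)=L(\alpha)$. Let $\theta$ be
$|\beta|$-generic for $\alpha$, using only the classes $A$ and $B$. As no terminal
symbol of $\alpha$ lies in $A\cup B$, there is a rigid instance of
$(\alpha,\theta)$, and it belongs to $L(\beta)$. By Lemmas~\ref{lem:rigid}
and~\ref{lem:markers}, some pattern morphism $\psi$ satisfies $\psi(\beta)=\alpha$.
Applying Lemma~\ref{lem:fix} to $\psi\circ\phi$, we obtain
\[
\psi(\phi(x))=x\,,\qquad\psi(\phi(y))=y\,,\qquad\psi(\phi(z))=z\,.
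\]
Hence $\phi(z)$ contains a variable $q_{i,K}$ such that $z$ occurs in
$\psi(q_{i,K})$. This variable occurs exactly once in $\phi(z)$, and it occurs in
neither $\phi(x)$ nor $\phi(y)$. By the definition of $\phi$, this says that
$\theta_i$ isolates $z$, a contradiction. So $T$ is not a telltale for $L(\alpha)$.
\end{proof}

\subsection{A Single Class}

If there is only one class, then $\rho=\Sigma\times\Sigma$, and $r$ is the
equal-length relation. Restricting to reversal-friendly patterns does not change
$\eL_r$, since any group can be connected by a tree. This case is known; we include
the short argument for the positive part in order to have the bounds of
Theorem~\ref{thm:main}.

\begin{proposition}[\cite{MousawiZ25,MousawiZ26}]\label{prop:len}
Let $\rho=\Sigma\times\Sigma$. If $|\Sigma|\neq2$, then Statement~3 of
Theorem~\ref{thm:main} holds. If $|\Sigma|=2$, then some language in $\eL_r$ has no
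telltale.
\end{proposition}

\begin{proof}
For $\Sigma=\{a,b\}$, it is shown in~\cite[Theorem~11]{MousawiZ26} that the language
of $x_1\,aa\,x_1x_2x_2\,b\,x_3$ has no telltale.

Let $|\Sigma|\neq2$. For $x\in\Var(\alpha)$, let $\theta_x$ assign a word of length
one to $x$ and erase all other variables. Let $\mathcal{C}(\alpha)$ consist of the
terminal word and one word generated by each $\theta_x$, chosen rigid if
$|\Sigma|\geq3$. Suppose $\mathcal{C}(\alpha)\subseteq L(\beta)$ and
$\mathcal{C}(\beta)\subseteq L(\alpha)$. As before, the terminal words agree.

For $|\Sigma|\ge3$, consider for each variable the vector of its numbers of
occurrences in the gaps. By Lemma~\ref{lem:rigid}, each such vector of one pattern
is a non-negative integer combination of those of the other. The language depends
only on the terminal word and on the monoid generated by these vectors, so
$L(\alpha)=L(\beta)$. For $|\Sigma|=1$, the same argument applies to the total
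numbers of occurrences.
\end{proof}

We can now combine all cases.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement~4 implies Statement~3 by Theorem~\ref{thm:positive} and
Proposition~\ref{prop:len}. Statement~3 trivially implies Statement~1, and it
implies Statement~2 by Proposition~\ref{prop:known}.

Suppose Statement~4 fails. Then $\rho$ is not difunctional, or it is difunctional
with at least two classes and at most two large ones, or $\rho=\Sigma\times\Sigma$
and $|\Sigma|=2$. By Theorem~\ref{thm:nondif}, Theorem~\ref{thm:negative}, and
Proposition~\ref{prop:len}, respectively, some language in $\eL_r$ has no telltale.
By Proposition~\ref{prop:known}, Statements~1 and~2 both fail.
\end{proof}

\section{Conclusions}

For letterwise similarities and complementarities, the learnability of erasing
relational pattern languages from positive data is decided by a simple property of
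the relation on letters. Apart from equal length, the relation must be difunctional
and have three large classes. There is no intermediate behaviour in this family:
either computable positive characteristic sets of polynomial size exist, or some
language has no telltale at all.

The criterion does not depend on the reading direction, provided that patterns are
reversal-friendly when words are reversed. Mousawi and Zilles~\cite{MousawiZ25}
asked whether a pattern has a telltale under equality iff it has one under reversal.
Theorem~\ref{thm:main} establishes such an agreement for entire classes of
languages, but does not address individual patterns.

Several questions are not settled here. Theorem~\ref{thm:nondif} applies to every
relation on letters, but we have not classified the difunctional relations that are
neither similarities nor complementarities, such as those in which only some letters
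are their own partners. Nor have we treated odd cycles of constraints under
$\ranti$. Our bounds concern the size of the characteristic sets, and we make no
claim about the running time of a learner. Finally, Corollary~\ref{cor:equiv} does
not cover relations with fewer than two large classes, among which is the classical
equivalence problem for erasing pattern languages.

\begin{thebibliography}{99}

\bibitem{Angluin80patterns}
D.~Angluin. Finding patterns common to a set of strings.
\emph{J. Comput. Syst. Sci.} 21:46--62, 1980.

\bibitem{Angluin80telltales}
D.~Angluin. Inductive inference of formal languages from positive data.
\emph{Inf. Control} 45:117--135, 1980.

\bibitem{Arikawa93}
S.~Arikawa, S.~Miyano, A.~Shinohara, S.~Kuhara, Y.~Mukouchi, T.~Shinohara.
A machine discovery from amino acid sequences by decision trees over regular
patterns. \emph{New Gener. Comput.} 11:361--375, 1993.

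\bibitem{GeilkeZ11}
M.~Geilke, S.~Zilles. Learning relational patterns.
In \emph{Proc. ALT 2011}, pp.~84--98, 2011.

\bibitem{Gold67}
E.~M. Gold. Language identification in the limit.
\emph{Inf. Control} 10:447--474, 1967.

\bibitem{HolteMZ22}
R.~C. Holte, S.~M. Mousawi, S.~Zilles. Distinguishing relational pattern languages
with a small number of short strings. In \emph{Proc. ALT 2022}, PMLR 167, 2022.

\bibitem{Jansen25}
K.~Jansen, D.~Nowotka, L.~Pirotton, C.~Wambsganz, M.~Wiedenh\"oft.
An analysis of decision problems for relational pattern languages under various
constraints. arXiv:2512.07476, 2025.

\bibitem{JSSY95}
T.~Jiang, A.~Salomaa, K.~Salomaa, S.~Yu. Decision problems for patterns.
\emph{J. Comput. Syst. Sci.} 50:53--63, 1995.

\bibitem{MousawiZ25}
S.~M. Mousawi, S.~Zilles. Positive characteristic sets for relational pattern
languages. arXiv:2511.12039, 2025.

\bibitem{MousawiZ26}
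S.~M. Mousawi, S.~Zilles. Learning erasing equal-length relational pattern languages
in the limit from positive data over binary alphabets. arXiv:2610.39156, 2026.

\bibitem{OhlebuschU97}
E.~Ohlebusch, E.~Ukkonen. On the equivalence problem for E-pattern languages.
\emph{Theor. Comput. Sci.} 186:231--248, 1997.

\bibitem{Reidenbach06}
D.~Reidenbach. A non-learnable class of E-pattern languages.
\emph{Theor. Comput. Sci.} 350:91--102, 2006.

\bibitem{Reidenbach08}
D.~Reidenbach. Discontinuities in pattern inference.
\emph{Theor. Comput. Sci.} 397:166--193, 2008.

\bibitem{ReidenbachS09}
D.~Reidenbach, J.~C. Schneider. Morphically primitive words.
\emph{Theor. Comput. Sci.} 410:2148--2161, 2009.

\bibitem{Riguet48}
J.~Riguet. Relations binaires, fermetures, correspondances de Galois.
\emph{Bull. Soc. Math. France} 76:114--155, 1948.

\bibitem{Shinohara82}
T.~Shinohara. Polynomial time inference of extended regular pattern languages.
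In \emph{RIMS Symposia on Software Science and Engineering}, LNCS 147,
pp.~115--127, 1982.

\end{thebibliography}

\end{document}
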